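# How Many Observations Identify a Sparse Autoregression? Adaptive Sampling Near Unit Roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for sparse autoregressions usually count regression equations, and a number logarithmic in the maximal lag $d$ suffices. Forming those equations, however, takes more than $d$ observed values. We ask how many values must actually be read when the observer chooses the sampling times. Consider stationary Gaussian autoregressions with a fixed number of nonzero lags and a variance at most polynomial in $d$, relative to the innovation variance. This class contains seasonal models with roots polynomially close to the unit circle. We prove that $d^{1/2+o(1)}$ readings are sufficient and necessary to estimate the coefficients to any fixed small accuracy. The algorithm moves forward in time and stops after $d^{1+o(1)}$ time steps, even if the process takes far longer to mix. It composes a sequence of $\ell_0$-constrained fits, each computed by exhaustive search. We also prove that adaptivity is essential. Any schedule chosen independently of the data needs a number of readings whose exponent in $d$ tends to one as the sparsity and the variance exponent grow.

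## 1. Introduction

A few lags often summarize the temporal structure of a long series. In hourly mobility data, for example, they mark the daily and weekly cycles. When measurements are costly and the candidate lags extend far into the past, the cost of finding this structure is the number of values observed.

**Sparse regression for lag selection.** Yuan & Ding (2026) analyze $\ell_0$-constrained least squares for $\alpha$-mixing Gaussian series. For an autoregression with $s$ active lags out of $d$, their bounds need about $s\log d$ equations when the mixing sum and the condition number are bounded. Their experiments also show the estimation error growing as the roots approach the unit circle.

**Equations versus observations.** A regression with $T$ equations uses $d+T$ consecutive values. No method based on a consecutive record can avoid this cost: $d-1$ consecutive values are white noise both when the only lag is $d-1$ and when it is $d$. Sparsity therefore saves little data unless the sampling times are spread out.

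**Spread-out sampling and persistence.** About $\sqrt d$ well-placed times contain a pair at every distance up to $d$, so a few copies of such a set estimate all autocovariances. The errors are proportional to the variance of the series. Near a unit root this variance can exceed the innovation variance by a power of $d$, and the errors then hide the coefficients. We show that this obstacle defeats every schedule fixed in advance, and that adaptive sampling overcomes it.

**Our contributions.** All results concern stationary Gaussian autoregressions. Write $V$ for a known bound on the ratio of the variance of the series to that of its innovations.

- **An adaptive algorithm.** For fixed sparsity and accuracy, $\sqrt d\,(\log d)^{O(1)}e^{O(\sqrt{\log V})}$ readings suffice (Theorem 3.4). No bound on the mixing coefficients is assumed. For $V\le d^{O(1)}$ this is $d^{1/2+o(1)}$ readings, taken within $d^{1+o(1)}$ time steps.
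- **Optimality of the exponent.** Accuracy $\varepsilon\le 1/4$ requires $\sqrt d/(8\varepsilon)$ readings, even with one active lag and arbitrary adaptivity (Theorem 4.1).
- **Necessity of adaptivity.** For every $r$, with sparsity $2^r+4^r$ and $V=4d^{2r}$, schedules independent of the data need order $(d/\log d)^{r/(r+1)}$ readings to reach a fixed accuracy (Theorem 4.2).

**Paper organization.** Section 1.1 reviews earlier work and Section 2 sets up the problem. Section 3 gives the algorithms and their guarantees, and Section 4 the lower bounds. Section 5 discusses limitations. The proofs are in the appendices.

### 1.1. Related Work and Notations

**Sparse and persistent autoregressions.** Nardi & Rinaldo (2011), Basu & Michailidis (2015), Kazemipour et al. (2017) and Yuan & Ding (2026) treat sparse stable models. Simchowitz et al. (2018) analyze least squares without mixing, and Huang et al. (2025) select lags in the presence of unit roots. All of these use a complete record.

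**Partially observed series.** Loh & Wainwright (2012), Jalali & Willett (2018) and Dalle & De Castro (2021) estimate sparse models from randomly missing data through corrected covariance estimates. Their bounds depend on conditioning or stability constants. Proposition 3.3 below is a routine result of this kind, included as a benchmark. Theorem 4.2 limits every method that samples independently of the data.

**Covariance sampling.** Sets of size $O(\sqrt d)$ covering all differences are standard in signal processing (Vaidyanathan & Pal, 2011; Romero et al., 2016). Eldar et al. (2020) use them to estimate Toeplitz covariances with error relative to the norm of the covariance. The $\sqrt d$ birthday barrier is familiar from shift finding (Andoni et al., 2013). We borrow these sampling sets, as well as the classical idea of prewhitening (Blackman & Tukey, 1958). The new step is to prewhiten by a product of exactly sparse filters, each learned from the output of the earlier ones.

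**Notation.** $B$ is the backshift operator. Norms $\|g\|_1,\|g\|_2$ of a polynomial refer to its coefficients, and $\int$ is the average over the unit circle. The coefficients of $|g|^2$ on the circle are $\gamma_g(h)=\sum_jg_jg_{j+h}$. Thus $\gamma_{bg}=\gamma_b*\gamma_g$ and $\|\gamma_g\|_1\le\|g\|_1^2$. The map $P_s$ keeps the $s$ entries of largest magnitude. Unless subscripted by a parameter, $c$ and $C$ are positive absolute constants. Throughout, $d\ge4$ and $s\ge1$.

## 2. Preliminaries

**Time series model.** Let
$$a(B)x_t=\xi_t,\qquad a(z)=1-\sum_{j=1}^d\theta_j^*z^j .$$

**Assumption 2.1** (Sparsity). $\|\theta^*\|_0\le s$.

**Assumption 2.2** (Stationarity and Gaussianity). The polynomial $a$ has no zero in $|z|\le1$. The $\xi_t$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$ unknown, and $(x_t)_{t\in\mathbb Z}$ is the stationary solution.

**Assumption 2.3** (Variance ratio). $\operatorname{Var}(x_t)/\sigma^2=\int|a|^{-2}\le V$.

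We denote this class by $\mathcal A(s,d,V)$.

**Sampling procedures.** A *reading* reveals one value $x_t$ of a single trajectory. An *adaptive* procedure chooses each time from the earlier readings and independent random numbers. It is *online* if the times increase. A *fixed schedule* is a set of times, possibly random, that is independent of the process.

## 3. $\ell_0$-Constrained Estimation from Few Readings

### 3.1. Structural Properties without Mixing

The first property says that a sparse stable polynomial is never very large and is rarely very small, whatever its degree.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2,*
$$\|a\|_1\le3^s,\qquad \int|a|^{-1/(2s)}\le\sqrt2 .$$
*If all zeros of $a$ have modulus at least $1+\mu$, with $\mu>0$, then $\int|a|^{-2}\le(1+1/\mu)^{2s}$.*

Over a window shorter than the mixing time, sample moments need not resemble population moments. The second property compares the largest value of a Gaussian path with the energy of that same path.

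**Proposition 3.2** (No spikes). *Let $(y_t)$ be any real centered stationary Gaussian process and let $u\ge1$. Let $I\subseteq J$ be integer intervals with $|I|\ge3u$ and $|J\setminus I|\le|I|/(24u)$. With probability at least $1-2|J|e^{-u/2}$,*
$$\max_{t\in J}y_t^2\le\frac{24u}{|I|}\sum_{t\in I}y_t^2 .$$

This is in the spirit of the leverage bounds of Avron et al. (2019). It lets us estimate sample autocovariances by random sampling. It also shows that a filter which works on one window keeps working for a short time afterward.

### 3.2. Algorithms and Guarantees

**A benchmark: hard thresholding on a fixed schedule.** Suppose first that the spectral density $\sigma^2|a|^{-2}$ lies in a known interval $[\lambda_-,\lambda_+]$, and put $\kappa=\lambda_+/\lambda_-$. Given $N\le d$, let $q=\lceil\sqrt{Nd}\rceil$ and write each $h\ge0$ as
$$h=p(h)-p'(h),\qquad p(h)=q\lceil h/q\rceil,\quad 0\le p'(h)<q. \tag{1}$$
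The estimates $\hat\gamma(h)=N^{-1}\sum_{t=1}^Nx_{t+p(h)}x_{t+p'(h)}$, for $0\le h\le d$, use at most $4\sqrt{Nd}$ readings in total. Put $\hat\Gamma=(\hat\gamma(|j-l|))_{j,l=1}^d$ and $\hat v=(\hat\gamma(j))_{j=1}^d$. Starting from $\theta^0=0$, iterate
$$\theta^{i+1}=P_{s'}\big(\theta^i-(\hat\Gamma\theta^i-\hat v)/\lambda_+\big),\qquad s'=s+\lceil16\kappa^2s\rceil .$$

**Proposition 3.3.** *Under Assumptions 2.1 and 2.2 and these spectral bounds, let $C\kappa^6s^2\log d\le N\le d$. With probability at least $1-1/d$, for all $i$,*
$$\|\theta^i-\theta^*\|_2\le\Big(1-\frac1{2\kappa}\Big)^i\|\theta^*\|_2+C\kappa^2\|a\|_1\sqrt{\frac{s\log d}{N}} .$$

For fixed $s$ and $\kappa$, the error from $m\asymp\sqrt{Nd}$ readings is $O(\sqrt{d\log d}/m)$. The proposition says nothing once $\kappa$ exceeds $d^{1/6}$.

**Iterated sparse prewhitening.** Our main algorithm maintains a sparse filter $g$ and samples $y=g(B)x$. Because filters commute,
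$$a(B)y=g(B)\xi. \tag{2}$$
Hence, as long as $y$ is large, some filter with $s$ lags nearly annihilates it. Autocovariances of relative accuracy $\eta$ let an $\ell_0$-constrained fit find such a filter $b$, although $b$ may have the wrong lags.

Replacing $g$ by $bg$ multiplies the energy of $y$ by roughly $\eta$. It multiplies the cost of one value of $y$ by at most $s+1$, regardless of $\eta$. This is where exact sparsity is used. After $k$ such steps, we recover $a$ by matching autocovariances in (2).

For an accuracy $\varepsilon\in(0,1)$ and an integer $k\ge0$, define
$$W=s^2+s\log\frac1\varepsilon+ks+\frac{\log V}{k+1}+\log\log d. \tag{3}$$
With a sufficiently large absolute constant $C_1$, set
$$\eta=e^{-C_1W},\quad N=\lceil\eta^{-3}\rceil,\quad u=\lceil C_1^2W^2\log d\rceil,\quad R=3^s,\quad \delta=\frac1{4R^2}\Big(\frac{\varepsilon^2}{100sR^2}\Big)^{4s}.$$
The algorithm uses three further objects.

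- *Filters.* The set $\mathcal B$ consists of the polynomials $b$ of degree at most $d$ with $b(0)=1$ and $\|b\|_1\le R$ that have at most $s$ other nonzero coefficients, each an integer multiple of $\eta/s$.
- *Offsets.* Let $H=(k+3)d$, and use (1) with $q=\lceil\sqrt H\rceil$. The set $D=\{p(h),p'(h):0\le h\le H\}$ lies in $[0,2H]$ and has at most $2q$ elements.
- *Windows.* Let $T_i=3HN(120u)^{k-i}$ and $I_i=(\tau_i,\tau_i+T_i]$ for $0\le i\le k$, where $\tau_0=3H$ and $\tau_{i+1}=\tau_i+T_i+3H$.

---

**Algorithm 1** Iterated Sparse Prewhitening

**Input:** $s,d,V,\varepsilon,k$. Set $g_0=1$.

1. For $i=0,\dots,k$:
   - Draw $t_1,\dots,t_N$ independently and uniformly from $I_i$.
   - Read $x$, in time order, at all $t_l-p-j$ with $l\le N$, $p\in D$ and $j\in\operatorname{supp}(g_i)$.
   - With $y=g_i(B)x$, compute $\hat\gamma_i(\pm h)=N^{-1}\sum_ly_{t_l-p(h)}\,y_{t_l-p'(h)}$ for $0\le h\le H$.
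   - If $i<k$, choose $b_i\in\arg\min_{b\in\mathcal B}(\gamma_b*\hat\gamma_i)(0)$ and set $g_{i+1}=b_ig_i$.
2. Put $g=g_k$ and $\lambda_b=(\gamma_b*\hat\gamma_k)(0)/\gamma_g(0)$. Choose $\hat b\in\mathcal B$ minimizing
$$\Delta(b)=\max_{|h|\le(k+2)d}\big|(\gamma_b*\hat\gamma_k)(h)-\lambda_b\gamma_g(h)\big| .$$
3. Let $G$ be the Fejér–Riesz factor of $|\hat b|^2+\delta$. This is the real polynomial of degree at most $d$ with $G(0)>0$, no zero in $|z|\le1$, and $|G|^2=|\hat b|^2+\delta$ on the circle. Write $G(z)/G(0)=1-\sum_j\tilde\theta_jz^j$.

**Output:** $\hat\theta=P_s(\tilde\theta)$.

---

**Theorem 3.4** (Readings needed by Algorithm 1). *Algorithm 1 is online and uses $k+1$ rounds. It takes at most $\sqrt d\,e^{CW}$ readings, all at times between $1$ and $d\,e^{CW}(CW^2\log d)^k$. For every process in $\mathcal A(s,d,V)$, with probability at least $1-1/d$,*
$$\|\hat\theta-\theta^*\|_2\le\varepsilon .$$
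*With $k=\lfloor\sqrt{(\log V)/s}\rfloor$, the number of readings is at most*
$$\sqrt d\,(\log d)^C\exp\Big\{C\Big(s^2+s\log\frac1\varepsilon+\sqrt{s\log V}\Big)\Big\}. \tag{4}$$

*Remark 3.5* (Lag recovery and computation). If every nonzero coefficient exceeds $2\varepsilon$ in magnitude, then $\{j:|\hat\theta_j|>\varepsilon\}$ is exactly the set of lags, on the same event. Each minimization enumerates $|\mathcal B|\le d^se^{CsW}$ filters.

### 3.3. Gaussian AR($d$) Near Unit Roots

**Corollary 3.6.** *Fix $s$, $\varepsilon$ and $A>0$. On $\mathcal A(s,d,d^A)$, accuracy $\varepsilon$ is attained with probability at least $1-1/d$ from $\sqrt d\,e^{O(\sqrt{\log d})}$ online readings within the first $d^{1+o(1)}$ time steps. The same holds over all models satisfying Assumptions 2.1 and 2.2 whose roots have modulus at least $1+d^{-A}$.*

The first claim is Theorem 3.4 with $k=\lceil\sqrt{\log d}\rceil$, and the second follows from Proposition 3.1. The second class contains processes whose correlations persist for about $d^A$ steps. For $A>1$ this is far longer than the whole sampling period.

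The parameters may also grow. Bound (4) is $d^{1/2+o(1)}$ whenever $s^2+s\log(1/\varepsilon)=o(\log d)$ and $s\log V=o(\log^2d)$.

## 4. Lower Bounds

In both bounds, readings may be taken at arbitrary integer times and computation is unrestricted.

**Theorem 4.1** (All procedures). *Let $0<\varepsilon\le1/4$. Suppose an adaptive procedure takes at most $m$ readings and achieves $\|\hat\theta-\theta^*\|_2\le\varepsilon$ with probability at least $1/2$ throughout $\mathcal A(1,d,4/3)$. Then $m\ge\sqrt d/(8\varepsilon)$.*

**Theorem 4.2** (Fixed schedules). *Fix an integer $r\ge1$, and let $s=2^r+4^r$ and $\varepsilon=4^{-r}/5$. There is $c_r>0$ such that the following holds for all large $d$. Suppose an estimator uses a fixed schedule of at most $m$ readings and achieves $\|\hat\theta-\theta^*\|_2\le\varepsilon$ with probability at least $2/3$ throughout $\mathcal A(s,d,4d^{2r})$. Then*
$$m\ge c_r\,(d/\log d)^{r/(r+1)} .$$

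The hard instances have $r$ persistent seasonal factors with unknown periods. With fewer readings, a fixed schedule cannot even decide whether lag $1$ is present. On the same class, Corollary 3.6 needs only $d^{1/2+o(1)}$ adaptive readings.

## 5. Discussion

For fixed sparsity, fixed small accuracy and a polynomial variance ratio, the exponent of $d$ in the number of readings is exactly $1/2$. Persistence leaves this exponent unchanged for an adaptive observer, but can push it arbitrarily close to $1$ for a fixed schedule.

Algorithm 1 saves observations, not computation. It uses exhaustive search, and its overhead is exponential in $s^2$, so the result is asymptotic in $d$ and is not a practical recipe. We do not know whether hard thresholding can replace the search, or whether the factor $e^{C\sqrt{s\log V}}$ in (4) can be removed. Our proof of Proposition 3.2 relies on Gaussianity, and identity (2) relies on the series being univariate.

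## References

Akhtari, S. and Vaaler, J. D. Lower bounds for Mahler measure that depend on the number of monomials. *Int. J. Number Theory*, 2019.

Andoni, A., Hassanieh, H., Indyk, P., and Katabi, D. Shift finding in sub-linear time. *SODA*, 2013.

Avron, H., Kapralov, M., Musco, C., Musco, C., Velingker, A., and Zandieh, A. A universal sampling method for reconstructing signals with simple Fourier transforms. *STOC*, 2019.

Barclay, S. Continuity of the spectral factorization mapping. *J. London Math. Soc.*, 2004.

Basu, S. and Michailidis, G. Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.*, 2015.

Blackman, R. B. and Tukey, J. W. *The Measurement of Power Spectra*. Dover, 1958.

Dalle, G. and De Castro, Y. Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327, 2021.

Eldar, Y. C., Li, J., Musco, C., and Musco, C. Sample efficient Toeplitz covariance estimation. *SODA*, 2020.

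Huang, S.-C., Ing, C.-K., and Tsay, R. S. Model selection for unit-root time series with many predictors. arXiv:2505.04884, 2025.

Jain, P., Tewari, A., and Kar, P. On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*, 2014.

Jalali, A. and Willett, R. Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511, 2018.

Kazemipour, A., Miran, S., Pal, P., Babadi, B., and Wu, M. Sampling requirements for stable autoregressive estimation. *IEEE Trans. Signal Process.*, 2017.

Loh, P.-L. and Wainwright, M. J. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Ann. Statist.*, 2012.

Nardi, Y. and Rinaldo, A. Autoregressive process modeling via the Lasso procedure. *J. Multivariate Anal.*, 2011.

Romero, D., Ariananda, D. D., Tian, Z., and Leus, G. Compressive covariance sensing. *IEEE Signal Process. Mag.*, 2016.

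Rudelson, M. and Vershynin, R. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.

Shen, J. and Li, P. A tight bound of hard thresholding. *J. Mach. Learn. Res.*, 2018.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. Learning without mixing. *COLT*, 2018.

Vaidyanathan, P. P. and Pal, P. Sparse sensing with co-prime samplers and arrays. *IEEE Trans. Signal Process.*, 2011.

Yuan, R. and Ding, L. Sparse regression with $\ell_0$ constraints for $\alpha$-mixing time series: Algorithms and guarantees. *ICML*, 2026.

## A. Proofs for Section 3.1

*Proof of Proposition 3.1.* We use Laguerre's polar derivative. Choose $\mu>0$ so that $a$ has no zero in $|z|<1+\mu$, and put $a^{(0)}=a$. If $a^{(i)}$ has degree $n_i\ge1$, define
$$a^{(i+1)}=a^{(i)}-\frac{z}{n_i}\frac{d a^{(i)}}{dz}.$$
This removes the top term, creates no new term, and keeps the constant term $1$. Summing over the zeros $\zeta$ of $a^{(i)}$,
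$$\phi_i(z):=\frac{a^{(i+1)}(z)}{a^{(i)}(z)}=\frac1{n_i}\sum_\zeta\frac1{1-z/\zeta}.$$
Suppose $a^{(i)}$ has no zero in $|z|<1+\mu$. Then $\operatorname{Re}\phi_i>1/2$ there, so $a^{(i+1)}$ has no zero there either. After at most $s$ steps we reach the constant $1$. Padding with factors equal to $1$, we obtain $1/a=\phi_0\cdots\phi_{s-1}$.

On the circle, $1/2\le|\phi_i|\le1+1/\mu$. The upper bound gives the last claim. The lower bound gives $|a|\le2^s$, so $\|a\|_1\le\sqrt{s+1}\,2^s\le3^s$.

Finally, the principal square root $\phi_i^{1/2}$ is analytic on the closed disc, equals $1$ at the origin, and has argument in $[-\pi/4,\pi/4]$. Hence $\int|\phi_i|^{1/2}\le\sqrt2\int\operatorname{Re}\phi_i^{1/2}=\sqrt2$. Hölder's inequality gives $\int|a|^{-1/(2s)}\le\sqrt2$. ∎

*Proof of Proposition 3.2.* We first show that, for integers $n\ge u$,
$$\mathbb P\Big(y_0^2>\frac{4u}{n}\sum_{t=1}^ny_t^2\Big)\le\sqrt2\,e^{-u/2}. \tag{5}$$
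We may assume $\operatorname{Var}(y_0)>0$. Let $\Gamma_j$ be the covariance matrix of $j$ consecutive values, and put $\Lambda_j=\log\det(\mathrm{Id}+\beta\Gamma_j)$, with $\Lambda_0=0$. Choose $\beta>0$ so that $\Lambda_n=u$.

Add independent standard white noise to $\sqrt\beta\,y$. The increment $\Lambda_{j+1}-\Lambda_j$ is the logarithm of the error variance in predicting this process from its $j$ preceding values. It is nonincreasing in $j$, so $\Lambda_{n+1}-\Lambda_n\le u/n$.

Let $S=\sum_{t=1}^ny_t^2$, so that $\mathbb Ee^{-\beta S/2}=e^{-u/2}$. Under the tilted law $d\mathbb P'=e^{u/2-\beta S/2}d\mathbb P$, the variable $y_0$ is centered Gaussian. Write its variance as $\ell/\beta$. Then
$$(1+\ell)^{-1/2}=\mathbb E'e^{-\beta y_0^2/2}=e^{-(\Lambda_{n+1}-\Lambda_n)/2},$$
so $\ell\le e^{u/n}-1\le2u/n$. By Markov's inequality, the probability in (5) is at most
$$\mathbb E\exp\Big(\frac{\beta ny_0^2}{8u}-\frac{\beta S}2\Big)=e^{-u/2}\Big(1-\frac{n\ell}{4u}\Big)^{-1/2}\le\sqrt2\,e^{-u/2}.$$

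The same bound applies to the time-reversed process. Each $t\in J$ has at least $|J|/3\ge u$ consecutive neighbors in $J$ on one side. Put $M=\max_Jy_t^2$. By a union bound, with the stated probability,
$$M\le\frac{12u}{|J|}\sum_Jy_t^2\le\frac{12u}{|I|}\sum_Iy_t^2+\frac M2 .$$
Rearranging proves the claim. ∎

## B. Proofs for Section 3.2

We use two published results. The first is a direct consequence of the Hanson–Wright inequality (Rudelson & Vershynin, 2013).

*Fact B.1.* Let $(y_t)$ be centered, stationary and Gaussian, with covariance matrices of operator norm at most $\lambda$. For all $j,l,n$ and $0<v\le1$,
$$\mathbb P\Big(\Big|\frac1n\sum_{t=1}^ny_{t+j}y_{t+l}-\mathbb Ey_jy_l\Big|>\lambda v\Big)\le2e^{-cnv^2}.$$

The second concerns the Mahler measure $\mathsf M(Q)=\exp\int\log|Q|$. It is multiplicative, and Jensen's formula gives $\mathsf M(Q)\ge|Q(0)|$ for a polynomial $Q$.

*Fact B.2* (Akhtari & Vaaler, 2019). If $Q=\sum_{j=0}^nc_jz^{m_j}$ with integers $m_0<\dots<m_n$, then $|c_j|\le\binom nj\mathsf M(Q)$. In particular, $|Q|\le2^n\mathsf M(Q)$ on the circle.

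*Proof of Proposition 3.3.* The argument is of the type in Jain et al. (2014) and Shen & Li (2018). By Fact B.1, with probability at least $1-1/d$, every $\hat\gamma(h)$ is within $\lambda_+\zeta$ of the true autocovariance, where $\zeta=C\sqrt{(\log d)/N}$. The hypothesis on $N$ gives $2s'\zeta\le1/(4\kappa)$.

Put $r_i=\|\theta^i-\theta^*\|_2$, and let $w$ be the vector that is thresholded to form $\theta^{i+1}$. Let $\Gamma$ be the true covariance matrix. The Yule–Walker equations give
$$w-\theta^*=(\mathrm{Id}-\Gamma/\lambda_+)(\theta^i-\theta^*)+e,\qquad\|e\|_\infty\le\zeta\big(\|a\|_1+\sqrt{2s'}\,r_i\big).$$
Let $U$ be the set kept by $P_{s'}$ and let $S=\operatorname{supp}\theta^*$. If $S\setminus U$ is nonempty, then $|U\setminus S|\ge s'-s$, and each entry of $w$ on $U\setminus S$ is at least as large in magnitude as each entry on $S\setminus U$. Thus $\|w_{S\setminus U}\|_2\le\|(w-\theta^*)_U\|_2/(4\kappa)$. It follows that
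$$r_{i+1}\le\Big(1+\frac1{4\kappa}\Big)\|(w-\theta^*)_{U\cup S}\|_2\le\Big(1-\frac1{2\kappa}\Big)r_i+2\sqrt{2s'}\,\zeta\|a\|_1 .$$
Iterating proves the claim. ∎

*Proof of Theorem 3.4.* In this proof, constants in $O(\cdot)$ are absolute and do not depend on $C_1$. Put
$$n=\tau_k+T_k,\qquad J_i=(\tau_i-3H,n],\qquad F=24u .$$
Definition (3) gives
$$R^2,\ R^{2k}\le e^{3W},\quad(s+1)^{2k+2}\le e^{2W},\quad V^{1/(k+1)}\le e^W,\quad F\le48C_1^2e^{3W},$$
and $\log(1/\delta)=O(W)$. Since $W\ge1$, a large $C_1$ ensures
$$4FR^2\eta\le\tfrac12V^{-1/(k+1)},\qquad96F\eta e^{14W}\le\delta. \tag{6}$$

*Step 1: Resources.* The filter $g_i$ has degree at most $kd$, at most $(s+1)^k$ terms, and $\|g_i\|_1\le R^k$. Round $i$ reads only within $(\tau_i-3H,\tau_i+T_i]$. These intervals are disjoint and ordered, so the procedure is online. The number of readings is at most $(k+1)N|D|(s+1)^k\le\sqrt d\,e^{CW}$.

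For $i<k$,
$$|J_i\setminus I_i|=3H+\sum_{j>i}(3H+T_j)\le5T_{i+1}=\frac{T_i}{24u}. \tag{7}$$
Hence $n\le2T_0$, which also holds when $k=0$. This gives the stated time horizon.

*Step 2: A good event.* For a polynomial $g$, define
$$E_i(g)=\frac1{T_i}\sum_{t\in I_i}(g(B)x_t)^2,\qquad M_i=\max_{t\in J_i}(g_i(B)x_t)^2 .$$
With $y=g_i(B)x$, also define $c_i(j,l)=T_i^{-1}\sum_{t\in I_i}y_{t-j}y_{t-l}$. We claim that, with probability at least $1-1/d$, all of the following hold.

- **(a)** $M_0\le uV\sigma^2$, and $M_{i+1}\le F\,E_i(g_{i+1})$ for $i<k$.
- **(b)** $\big|T_i^{-1}\sum_{t\in I_i}\xi_{t-j}\xi_{t-l}-\sigma^2\mathbf 1\{j=l\}\big|\le\eta\sigma^2$ for $i\le k$ and $0\le j,l\le2H$.
- **(c)** $|\hat\gamma_i(j-l)-c_i(j,l)|\le\eta M_i$ for $i\le k$ and $0\le j,l\le H$.

For (a), note that $1\in\mathcal B$. Every $g_i$ therefore belongs to the deterministic set $\mathcal G$ of products of $k$ members of $\mathcal B$. Each $g(B)x$ with $g\in\mathcal G$ is stationary and Gaussian. By (7), Proposition 3.2 applies to it on $I_i\subseteq J_i$, and $J_{i+1}\subseteq J_i$. Together with the Gaussian tail bound for $M_0$, this shows that (a) fails with probability at most $2(k+1)n|\mathcal G|e^{-u/2}$.

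Now $|\mathcal B|\le(3dRs/\eta)^s$ and $ks\le W$, so $\log((k+1)n|\mathcal G|d)=O(C_1W^2\log d)$. For large $C_1$ the failure probability is at most $1/(3d)$.

For (b), Fact B.1 bounds the failure probability by $2(k+1)(2H+1)^2e^{-cH/\eta}\le1/(3d)$.

For (c), condition on the whole trajectory and on the earlier rounds. Then $\hat\gamma_i(h)$ is an average of $N$ independent variables in $[-M_i,M_i]$ with mean $c_i(p(h),p'(h))$. By Hoeffding's inequality, it deviates by more than $\eta M_i/2$ with probability at most $2e^{-1/(8\eta)}$. Since $1/\eta\ge e^{C_1(k+1)}\log d$, the union over $i$ and $h$ has probability at most $1/(3d)$.

Moreover, two pairs in $[0,2H]^2$ with the same absolute difference give the same sum, up to a shift of the window by at most $2H$. Their values of $c_i$ differ by at most $4HM_i/T_i\le\eta M_i/2$. This proves (c).

The rest of the proof is deterministic on this event.

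*Step 3: The true polynomial fits in every round.* Round the nonconstant coefficients of $a$ toward zero to multiples of $\eta/s$. By Proposition 3.1, this gives $\bar a\in\mathcal B$ with $\|\bar a-a\|_1\le\eta$. We claim that for $b\in\{a,\bar a\}$ and $|h|\le(k+2)d$,
$$\big|(\gamma_b*\hat\gamma_i)(h)-\sigma^2\gamma_{g_i}(h)\big|\le e_i:=\eta\,(3R^2M_i+R^{2k}\sigma^2). \tag{8}$$
By symmetry take $h\ge0$. We have $(\gamma_a*\hat\gamma_i)(h)=\sum_{j,l}a_ja_l\,\hat\gamma_i(h+l-j)$. By (c) and (2), this is within $\eta R^2M_i$ of
$$\sum_{j,l}a_ja_l\,c_i(j,h+l)=\frac1{T_i}\sum_{t\in I_i}(g_i(B)\xi_t)(g_i(B)\xi_{t-h}).$$
By (b), the right side is within $\eta R^{2k}\sigma^2$ of $\sigma^2\gamma_{g_i}(h)$. Replacing $a$ by $\bar a$ costs at most $2R\eta M_i$, because $\|\gamma_{\bar a}-\gamma_a\|_1\le2R\eta$ and $|\hat\gamma_i|\le M_i$. This proves (8).

*Step 4: The filtered series shrinks.* Let $i<k$. Using (c), the minimality of $b_i$, and (8) in turn,
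$$E_i(g_{i+1})\le(\gamma_{\bar a}*\hat\gamma_i)(0)+\eta R^2M_i\le2R^{2k}\sigma^2+4\eta R^2M_i .$$
By (a) and (6),
$$M_{i+1}\le2FR^{2k}\sigma^2+\tfrac12V^{-1/(k+1)}M_i .$$
Therefore
$$M_k\le\big(uV^{1/(k+1)}+4FR^{2k}\big)\sigma^2\le5Fe^{3W}\sigma^2,\qquad e_k\le16F\eta e^{6W}\sigma^2. \tag{9}$$

*Step 5: Recovering $|a|$ up to scale.* Write $g=g_k$. By (8) at $h=0$, we have $|\lambda_{\bar a}-\sigma^2|\gamma_g(0)\le e_k$. Since $|\gamma_g(h)|\le\gamma_g(0)$, it follows that $\Delta(\hat b)\le\Delta(\bar a)\le2e_k$.

For $|h|\le(k+1)d$, evaluate $(\gamma_a*\gamma_{\hat b}*\hat\gamma_k)(h)$ in two ways. By the bound on $\Delta(\hat b)$, it is within $2R^2e_k$ of $\lambda_{\hat b}\gamma_{ag}(h)$. By (8), it is within $R^2e_k$ of $\sigma^2\gamma_{\hat bg}(h)$. Both $\gamma_{ag}$ and $\gamma_{\hat bg}$ vanish for $|h|>(k+1)d$.

Put $\lambda=\lambda_{\hat b}/\sigma^2$ and consider the Laurent polynomial
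$$Q=|\hat b|^2-\lambda|a|^2 .$$
We have shown that every coefficient of $Q|g|^2$ has magnitude at most $3R^2e_k/\sigma^2$. At most $2(s+1)^{2k+2}$ of them are nonzero. Since $\mathsf M(g)\ge g(0)=1$, (9) gives
$$\mathsf M(Q)\le\mathsf M(Q|g|^2)\le\sup_{|z|=1}|Q||g|^2\le96F\eta e^{11W}.$$
Now $Q$ has at most $2s(s+1)+1$ terms, and $2^{2s(s+1)}\le e^{3W}$. By Fact B.2 and (6),
$$|Q|\le\delta\quad\text{on the circle.} \tag{10}$$
Averaging (10) over the circle gives $\lambda\|a\|_2^2\ge1-\delta$. Hence $\lambda\ge1/(2R^2)$.

*Step 6: Recovering $a$.* This step is a quantitative form of the continuity of spectral factorization (cf. Barclay, 2004). By (10),
$$\lambda|a|^2\le|G|^2\le\lambda|a|^2+2\delta .$$
So $\varphi=\sqrt\lambda\,a/G$ is analytic and zero-free on the closed disc, with $|\varphi|\le1$. Write $\varphi(0)=e^{-\omega}$. Jensen's formula, the inequality $\log(1+v)\le4s\,v^{1/(4s)}$, and Proposition 3.1 give
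$$0\le\omega\le\frac12\int\log\Big(1+\frac{4R^2\delta}{|a|^2}\Big)\le3s\,(4R^2\delta)^{1/(4s)}=\frac{3\varepsilon^2}{100R^2}.$$

Let $\tilde a=G/G(0)$. Since $G(0)=\mathsf M(G)\ge\mathsf M(\hat b)\ge1$, we have $|\tilde a|^2\le2R^2$ on the circle. Also $a=\tilde a\,\varphi/\varphi(0)$. Hence
$$\|\tilde\theta-\theta^*\|_2^2\le2R^2\int\Big|\frac{\varphi}{\varphi(0)}-1\Big|^2\le2R^2(e^{2\omega}-1)\le8R^2\omega\le\frac{\varepsilon^2}4 .$$
Finally, $\hat\theta$ is a nearest $s$-sparse vector to $\tilde\theta$, so $\|\hat\theta-\theta^*\|_2\le2\|\tilde\theta-\theta^*\|_2\le\varepsilon$.

For $k=\lfloor\sqrt{(\log V)/s}\rfloor$, both $ks$ and $(\log V)/(k+1)$ are at most $\sqrt{s\log V}$. This gives (4). ∎

## C. Proofs for Section 4

*Proof of Theorem 4.1.* Put $\vartheta=2\varepsilon\le1/2$. For $1\le L\le d$, let $\mathbb P_L$ be the law of the readings under $a=1-\vartheta z^L$, scaled so that $\operatorname{Var}(x_t)=1$. These models lie in $\mathcal A(1,d,4/3)$, and accuracy $\varepsilon$ identifies $L$. Let $\mathbb P_0$ be the law under standard white noise. We may condition on the random numbers used by the procedure and assume that no time is read twice.

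Under $\mathbb P_L$, the residue classes modulo $L$ are independent Gaussian Markov chains. A new reading $x_t$ therefore depends on the earlier ones only through the nearest values $x_-,x_+$ already read on each side in its class. Let $\alpha,\beta\in[0,1/2]$ be their correlations with $x_t$, taken as zero if a neighbor is absent. The conditional law of $x_t$ is $\mathcal N(\mu,v)$, where
$$\mu=\frac{\alpha(1-\beta^2)x_-+\beta(1-\alpha^2)x_+}{1-\alpha^2\beta^2},\qquad v=\frac{(1-\alpha^2)(1-\beta^2)}{1-\alpha^2\beta^2}.$$
Here $1/2\le1-\alpha^2-\beta^2\le v\le1$, so
$$\mathrm{KL}\big(\mathcal N(0,1)\,\|\,\mathcal N(\mu,v)\big)\le1-v+\mu^2\le\alpha^2(1+2x_-^2)+\beta^2(1+2x_+^2).$$
For any two distinct times $t,t'$,
$$\sum_{L\mid t-t'}\vartheta^{2|t-t'|/L}\le\frac{\vartheta^2}{1-\vartheta^2}\le\frac43\vartheta^2 .$$
Under $\mathbb P_0$ each reading has second moment $1$. The chain rule now gives
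$$\sum_{L=1}^d\mathrm{KL}(\mathbb P_0\|\mathbb P_L)\le\binom m2\cdot4\vartheta^2\le2m^2\vartheta^2 .$$
By Pinsker's and Jensen's inequalities, the probability of identifying $L$, averaged over $L$, is at most $1/d+m\vartheta/\sqrt d$. It is at least $1/2$ and $d\ge4$, so $m\ge\sqrt d/(4\vartheta)$. ∎

*Proof of Theorem 4.2.*

*Step 1: Two nearby spectra.* Let $d_0=\lfloor d/(4r)\rfloor$. Draw $L_1,\dots,L_r$ independently and uniformly from the primes in $(d_0/2,d_0]$. For large $d$, the number $\Pi$ of these primes is at least $c\,d/(r\log d)$. With $\rho=1-1/d$, $\nu=4^{-r}/2$ and $\sigma=1$, define
$$a(z)=\prod_{i=1}^r(1-\rho z^{L_i}),\qquad\tilde a(z)=a(z)\big(1+\nu z\,a(z)^2\big).$$
On the closed disc $|\nu za^2|\le1/2$, so neither polynomial vanishes there. Both have degree at most $d$, at most $2^r+4^r$ terms, and variance ratio at most $4d^{2r}$. Their coefficients at lag $1$ differ by $\nu>2\varepsilon$.

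Let $f=|a|^{-2}$ and $\tilde f=|\tilde a|^{-2}$. For $|w|\le1/2$ we have $\big||1+w|^{-2}-1\big|\le10|w|$. Therefore
$$|\tilde f-f|\le10\nu\le2. \tag{11}$$

*Step 2: Every reading is isolated for some season.* Condition on the schedule $\mathcal T$, which has at most $m$ elements. Call $t\in\mathcal T$ *$i$-isolated* if no other $t'\in\mathcal T$ satisfies both $|t-t'|\le d^2$ and $L_i\mid t-t'$.

For large $d$, a positive integer at most $d^2$ has at most two prime divisors above $d_0/2$. So a given $t$ fails to be $i$-isolated with probability at most $2m/\Pi$, independently over $i$. With probability at least $1-m(2m/\Pi)^r$, every $t\in\mathcal T$ is $i$-isolated for some $i$. This probability is at least $0.9$ if $m<c_r(d/\log d)^{r/(r+1)}$ with $c_r$ small. Assume from now on that $m$ is this small.

*Step 3: Isolation hides the difference.* For $|w|=1$,
$$|1-\rho w|\,\Big|\sum_{j=0}^{d-1}w^j\Big|\le\Big(|1-w|+\frac1d\Big)\Big|\sum_{j=0}^{d-1}w^j\Big|\le3 .$$
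Apply this to one factor of $a$, bound the other factors by $2$, and average over the choice of factor. This gives
$$f(z)\ge\frac{4^{1-r}}{9r}\sum_{i=1}^r\Big|\sum_{j=0}^{d-1}z^{jL_i}\Big|^2. \tag{12}$$
The $i$th summand is the spectral density of a moving average with variance $d$. Its autocovariances vanish except at multiples of $L_i$ of magnitude below $d^2$. Its covariance matrix on $\mathcal T$ therefore dominates $d$ times the coordinate projection onto the $i$-isolated times.

Let $\Sigma$ and $\tilde\Sigma$ be the covariance matrices of the readings under $a$ and $\tilde a$. Pointwise inequalities between spectral densities imply the same semidefinite inequalities between covariance matrices. On the event of Step 2, (11) and (12) thus give
$$\Sigma\succeq\frac{4^{1-r}d}{9r}\,\mathrm{Id},\qquad\|\tilde\Sigma-\Sigma\|_{\mathrm{op}}\le2 .$$
All eigenvalues of $\Sigma^{-1}\tilde\Sigma$ are then $1+O_r(1/d)$. The Kullback–Leibler divergence between the two laws of the readings is $O_r(m/d^2)$, which tends to zero.

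On this event, the failure probabilities of any estimator under $a$ and $\tilde a$ sum to at least $1-o(1)$. Averaged over the schedule and the periods, the sum is at least $0.9-o(1)>2/3$. Some model in the class therefore has failure probability above $1/3$, contrary to the hypothesis. ∎
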